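# The minimax exponent for the index depends on the overlap constant: rough extended single-index models with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract**

The index of an extended single-index model is to be estimated when responses are missing at random. The dimension is fixed, the covariate density is bounded above and below on a ball, and the link is bounded away from the constants and has $L^2$-smoothness $s<1/4$. The propensity is unknown apart from a lower bound $\varepsilon$. For binary responses and a known covariate density, the minimax rate is shown to be $n^{-4s/(4s+3)}$ when $\varepsilon$ is below an absolute constant and $n^{-2s/(4s+1)}$ when $3/4\le\varepsilon<1$, both up to logarithmic factors. The slower rate is attained for every $\varepsilon$ by an estimator that uses chains of four observations and no variance model. Under bounded fourth moments, any positive quadratic variance function other than that of a two-point law restores the faster rate for every $\varepsilon$.

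**Key words:** Missing data; Single-index models; Minimax lower bound; Overlap; Variance function.

## 1 Introduction

The extended single-index model of Cui, Härdle and Zhu (2011) specifies two conditional moments,
$$E(Y|X)=\mu\{g(\beta^\top X)\},\qquad \operatorname{Var}(Y|X)=\sigma^2V\{g(\beta^\top X)\},\tag{1.1}$$
where $\mu$ and $V$ are known, $\mu$ is monotone, $g$ is unknown and $\beta$ is a unit vector. With $m=\mu\circ g$ and $v=V\circ\mu^{-1}$, the mean is $m(\beta^\top X)$ and the variance is $\sigma^2v\{m(\beta^\top X)\}$. Binary regression is the case $\sigma^2v(u)=u(1-u)$. For smooth links, root-$n$ estimation of $\beta$ goes back to Härdle and Stoker (1989), Ichimura (1993) and Härdle, Hall and Ichimura (1993). Gaïffas and Lecué (2007) and Lepski and Serdyukova (2014) obtained optimal rates for the regression function rather than for the index.

Suppose now that the data are independent copies $(X_i,\delta_i,\delta_iY_i)$, $i=1,\dots,n$, where $\delta_i$ indicates that $Y_i$ is observed and
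$$P(\delta=1|X,Y)=\pi(X).\tag{1.2}$$
Wang et al. (2010) treated the homoscedastic case. Wang, Zhang and Härdle (2016) treated (1.1) by imputation and applied it to a binary response. They state root-$n$ normality for twice differentiable $g$, asking only positivity of $\pi$. In that theory $\pi$ and $V$ affect the covariance matrix but not the rate.

This paper asks how far such a result can be carried to rough links. When $m$ has smoothness $s<1/4$ in $L^2$, both $\pi$ and $V$ enter the exponent. Let $\pi\ge\varepsilon$. Under the conditions of Section 4.1, and up to logarithms, we prove the following.

| Model | Overlap | Rate for $\beta$ |
|---|---|---|
| Binary response | $\varepsilon\le\varepsilon_0$, an absolute constant | $n^{-4s/(4s+3)}$, minimax |
| Binary response, known covariate density | $3/4\le\varepsilon<1$ | $n^{-2s/(4s+1)}$, minimax |
| Quadratic $v$ with $\sigma^2v''\ne-2$ | any $\varepsilon>0$ | $n^{-2s/(4s+1)}$, attainable |

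The main contributions are the first rate and the resulting dependence of the exponent on $\varepsilon$ and $v$. The third line is a benchmark. It adapts the pairwise differences used by Shen et al. (2020) for variance estimation.

Chains of four observations appear for the reason behind Spearman's (1927) tetrad differences. The three covariances among three variables can always be written as $g_i+g_j$, whereas the six covariances among four cannot. We use the first fact to hide the index from chains of three observations, and the second to recover it from chains of four.

The closest lower bounds that we know concern other functionals. Robins et al. (2009) perturb a propensity and a regression together. Shen et al. (2020) match moments on small clusters of design points, and Aronow and Lopatto (2026) study variance estimation under rough designs. We borrow the mixture and cluster arguments from this literature, and a triangularity argument for counting graph embeddings from Lovász (2012).

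Section 2 defines the estimators, Section 3 states the results, and Section 4 gives the conditions and proofs.

## 2 Three-Step Estimation

The loss is $\ell(b,b')=\{1-(b^\top b')^2\}^{1/2}=\|bb^\top-b'b'^\top\|_{\rm op}$, which satisfies the triangle inequality. The covariates lie in the unit ball $\mathbb B$ of $\mathbb R^d$ and have density $f$. The link takes values in a compact interval $I$. Each estimator has an order $r\in\{2,4\}$.

**Step 1: Discretize.** Let $G$ be the smallest odd integer exceeding $8(2d+1)\log n$. Form $G$ disjoint groups of $N=\lfloor n/G\rfloor$ observations, and put
$$h=\frac{3}{4\lceil N^{r/(4s+r-1)}\rceil},\qquad\text{so that}\quad Nh\le1,\quad N^{-r}h^{1-r}\asymp h^{4s}.\tag{2.1}$$
Let $\mathcal N$ be an $h$-net of the unit sphere with at most $(3/h)^d$ points. For $b,b'\in\mathcal N$, let
$$D=\{x\in\mathbb B:\ |b^\top x|<3/4,\ |b'^\top x|<3/4\},\qquad \delta_i^D=\delta_i1\{X_i\in D\}.$$
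The *$b$-cells* are the sets $\{x\in D:\lfloor b^\top x/h\rfloor=k\}$. Write $C_b(x)$ for the cell containing $x$, $|C_b(x)|$ for its volume, and $x\sim_bx'$ if $C_b(x)=C_b(x')$. The same notation applies to $b'$.

**Step 2: Compare two directions.** In each group compute one of the following statistics $S(b,b')=-S(b',b)$. The symbol "ave" denotes an average over ordered tuples of distinct observations.

*Version A* ($r=4$). Put $S(b,b')=T(b,b')-T(b',b)$, where
$$T(b,b')=h^{-3}\operatorname{ave}\ \delta_1^D\delta_2^D\delta_3^D\delta_4^D\,1\{X_1\sim_bX_2\sim_{b'}X_3\sim_bX_4\}(Y_1-Y_4)(Y_2-Y_3).$$

*Version B* ($r=2$, $f$ known). Define
$$H(x,x')=\frac{|C_b(x)\cap C_{b'}(x')|}{|C_b(x)|\,|C_{b'}(x')|}.$$
On the first half of the group, let $\hat A_1(x)$ and $\hat A_0(x)$ be the averages of $H(x,X_i)\delta_i^DY_i/f(X_i)$ and $H(x,X_i)\delta_i^D/f(X_i)$. Let $\hat q$ be $\hat A_1/\max(\hat A_0,3/4)$ truncated to $I$. On the second half, put $\zeta_i=\delta_i^D\{Y_i-\hat q(X_i)\}/f(X_i)$ and
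$$Q(b,b')=\operatorname{ave}\frac{\delta_1^D\{2Y_1\hat q(X_1)-\hat q(X_1)^2\}}{f(X_1)}+\operatorname{ave}\frac{\zeta_1\zeta_2\,1\{X_1\sim_bX_2\}}{|C_b(X_1)|}.$$
This is a quadratic bias correction of the kind studied by Robins et al. (2008). Put $S(b,b')=Q(b,b')-Q(b',b)$.

*Version C* ($r=2$, $v$ a known quadratic). Let $U_b$ and $U'_b$ be $h^{-1}\operatorname{ave}\,\delta_1^D\delta_2^D1\{X_1\sim_bX_2\}\,w$, with $w=(Y_1-Y_2)^2$ and $w=v(Y_1)+v(Y_2)$ respectively. Put $S(b,b')=|U_{b'}/U'_{b'}|-|U_b/U'_b|$, or zero if a denominator vanishes.

**Step 3: Select.** Say that $b$ beats $b'$ if $S(b,b')>0$ in more than half of the groups. Following Birgé (2006), choose $b\in\mathcal N$ to minimize
$$R(b)=\max\{\ell(b,b'):\ b'\in\mathcal N,\ b\text{ does not beat }b'\}.$$
The resulting estimators are denoted by $\hat\beta_A$, $\hat\beta_B$ and $\hat\beta_C$.

## 3 Asymptotic theory

Throughout, $d\ge2$ and $0<s<1/4$ are fixed and $n$ is large. Conditions (a)–(f) are listed in Section 4.1. In brief, (a) bounds the design density, (b) and (c) make the link $s$-smooth in $L^2$ and non-constant, and (d) is (1.2) with $\pi\ge\varepsilon$. Condition (e) bounds second moments, and (f) imposes a quadratic variance function and bounds fourth moments. The positive constants $c,C$ depend only on the quantities fixed in these conditions.

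**Theorem 3.1** *For every $\varepsilon>0$, uniformly over the laws satisfying (a)–(e),*
$$E\,\ell(\hat\beta_A,\beta)\le C(\log n/n)^{4s/(4s+3)}.$$

Fix $y_0<1/5$ and $y_1>4/5$, for example $y_0=0$ and $y_1=1$. Let $\mathcal R_n(\varepsilon)$ be the minimax value of $E\,\ell(\hat\beta,\beta)$ over the laws that satisfy (a)–(d) and have $Y\in\{y_0,y_1\}$. The estimator may use $f$ and the incomplete cases. These laws obey (1.1) with $\sigma^2v(u)=(u-y_0)(y_1-u)$.

**Theorem 3.2** *(i) There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,*
$$\mathcal R_n(\varepsilon)\ge c\,n^{-4s/(4s+3)}.$$
*(ii) For every $\varepsilon<1$, $\mathcal R_n(\varepsilon)\ge c\,n^{-2s/(4s+1)}$.*

**Theorem 3.3** *The bound $E\,\ell(\hat\beta,\beta)\le C(\log n/n)^{2s/(4s+1)}$ holds uniformly*

*(i) for $\hat\beta_B$, under (a)–(e) with $\varepsilon\ge3/4$;*

*(ii) for $\hat\beta_C$, under (a)–(f) with any $\varepsilon>0$, provided $\sigma^2v''\ne-2$.*

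The three theorems give at once the following.

**Corollary 3.4** *For two-point responses under (a)–(d),*
$$\lim_{n\to\infty}\frac{-\log\mathcal R_n(\varepsilon)}{\log n}=\begin{cases}4s/(4s+3),&0<\varepsilon\le\varepsilon_0,\\[2pt] 2s/(4s+1),&3/4\le\varepsilon<1.\end{cases}$$

For $s=1/8$, for example, the exponents are $1/7$ and $1/6$.

**Remark 3.1** The exception in Theorem 3.3(ii) is necessary. If $\sigma^2v''=-2$ and $v>0$ on $I$, then $\sigma^2v(u)=(u-y_0)(y_1-u)$ with $I\subset(y_0,y_1)$. Theorem 3.2(i) then applies, once the moment bound admits these two values. Corollary 3.4 also holds for the model (a)–(e), which has no variance function, if $B\ge\max(y_0^2,y_1^2)$. Thus at weak overlap the second equation in (1.1) can improve the exponent.

**Remark 3.2** All three estimators use only complete cases, so imputation cannot improve the exponents in Corollary 3.4. The slow rates come from not knowing $\pi$. If $\pi$ and $f$ are known, the average of $\delta Y\nabla\psi(X)/\{\pi(X)f(X)\}$ estimates each vector in (4.1) below at rate $n^{-1/2}$. The direction of the longest estimate then has risk $O(n^{-1/2})$.

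**Remark 3.3** The upper bounds cover Hölder links. The lower bounds use step functions and are not claimed for Hölder balls. We do not compute $\varepsilon_0$, remove the logarithms, or determine the exponent for $\varepsilon_0<\varepsilon<3/4$.

## 4 Technical Assumptions and Proofs

### 4.1 Technical Assumptions

(a) $X$ has a fixed density $f$ supported on $\mathbb B$, with $f_0\le f\le1/f_0$ there for some $f_0>0$.

(b) $E(Y|X)=m(\beta^\top X)$, where $\|\beta\|=1$ and $m$ maps $[-1,1]$ into a fixed compact interval $I\supset[1/5,4/5]$. For a fixed $L\ge1$,
$$\int_{-1}^{1-y}\{m(t+y)-m(t)\}^2dt\le L^2y^{2s},\qquad0<y<2.$$

(c) For a fixed $\kappa\in(0,1/20]$, $\ \inf_{u}\int_{-1/2}^{1/2}\{m(t)-u\}^2dt\ge\kappa^2$.

(d) Equation (1.2) holds with a measurable $\pi$ satisfying $\varepsilon\le\pi\le1$.

(e) $E(Y^2|X)\le B$ for a fixed $B$.

(f) $E(Y^4|X)\le B$ and $\operatorname{Var}(Y|X)=\sigma^2v\{m(\beta^\top X)\}$. Here $\sigma>0$ is fixed, and $v$ is a fixed polynomial of degree at most two that is positive on $I$.

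### 4.2 Proofs of Theorems

Lemmas 1–3 serve the upper bounds and Lemmas 4–6 the lower bounds.

Put $M(x)=m(\beta^\top x)$. For a given pair $b,b'$, let $\|\cdot\|_D$ be the norm of $L^2(D,dx)$, let $P_b$ average over $b$-cells, and put $\rho_b=\|M-P_bM\|_D$. Fix $b_*\in\mathcal N$ with $\|b_*-\beta\|\le h$.

**Lemma 1.** *Under (a)–(c), for every pair $b,b'\in\mathcal N$:*

*(i) each cell has volume between $ch$ and $Ch$, and $|C_b(x)\cap C_{b'}(x')|\le Ch^2/\ell(b,b')$;*

*(ii) $h^{-1}\iint_{x\sim_bx'}\{M(x)-M(x')\}^2dx\,dx'\asymp\rho_b^2$;*

*(iii) $\rho_b\ge c\,\ell(b,\beta)$, and $\rho_{b_*}\le Ch^s$.*

**Proof** The upper bounds in (i) are volumes of slabs and of their intersections. For the lower bound, take $|t|<3/4$ and $u\perp b$ with $\|u\|\le1/2$. Then $tb+u\in D$ whenever $(t\,b'^\top b)(b'^\top u)\le0$, which holds for at least half of these $u$. Since $3/4$ is a multiple of $h$, (i) follows.

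The double integral in (ii) equals $2\sum_{\mathcal C}|\mathcal C|\int_{\mathcal C}(M-P_bM)^2$, summed over the $b$-cells. This proves (ii).

If $x\sim_{b_*}x'$, then $|\beta^\top(x-x')|\le3h$. By (b), the double integral for $b_*$ is at most $C\int_0^{3h}y^{2s}dy$. Hence $\rho_{b_*}\le Ch^s$.

For the remaining bound, let $\psi$ be smooth and compactly supported in $\{\|x\|<3/4\}\subset D$. For any bounded $q$, the vector $\int q(b^\top x)\nabla\psi(x)dx$ is a multiple of $b$, as one sees by integrating along lines orthogonal to $b$. In particular,
$$a_\psi=\int M(x)\nabla\psi(x)\,dx\tag{4.1}$$
is a multiple of $\beta$. By (c), $M$ is not almost everywhere constant on this ball, so $a_\psi\ne0$ for some $\psi$.

The links satisfying (b) and (c) form a compact subset of $L^2[-1,1]$ by the Kolmogorov–Riesz theorem, and $a_\psi$ is continuous in $(\beta,m)$. There is therefore a fixed finite family of functions $\psi$ with $\max_\psi\|a_\psi\|\ge c$ for all $(\beta,m)$. For a maximizing $\psi$,
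$$c\,\ell(b,\beta)\le\Big\|\int(M-P_bM)\nabla\psi\Big\|\le C\rho_b.\qquad\square$$

**Lemma 2.** *Let $k$ be a function of $r$ observations whose second moment given the covariates is at most $C$. Suppose that $k$ vanishes unless each two consecutive covariates share a $b$-cell or a $b'$-cell. Then $h^{1-r}\operatorname{ave}k$, computed on a group or half a group, has variance at most $Ch^{4s}$.*

**Proof** Consider two overlapping tuples that together contain $j$ observations, $r\le j\le2r-1$. Both terms are nonzero only if these observations are connected through shared cells, which has probability at most $Ch^{j-1}$. By conditional Cauchy–Schwarz their covariance is at most $Ch^{j-1}$. By (2.1), the variance is at most
$$Ch^{2-2r}N^{-2r}\sum_{j=r}^{2r-1}N^jh^{j-1}\le CN^{-r}h^{1-r}\le Ch^{4s}.\qquad\square$$

**Lemma 3.** *Suppose that, for a constant $C_1$, $P\{S(b_*,b')>0\}\ge3/4$ whenever $\ell(b',\beta)\ge C_1h^s$. Then Step 3 gives $E\,\ell(\hat\beta,\beta)\le Ch^s$.*

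**Proof** By Hoeffding's inequality, $b_*$ beats all such $b'$ except with probability at most $|\mathcal N|e^{-G/8}\le C/n$. When it does, $R(b_*)\le C_1h^s+h$. Two points cannot beat each other, so
$$\ell(\hat\beta,b_*)\le\max\{R(\hat\beta),R(b_*)\}=R(b_*).\qquad\square$$

We now introduce the objects used in the lower bound. A *marked tree* $T$ is a finite tree with at least one edge, whose vertices are divided into sides 0 and 1. Each edge $e$ joins a vertex $e^0$ on side 0 to a vertex $e^1$ on side 1, and carries a mark $\lambda_e\in\{-1,0,1\}$. All functions of trees, and of their vertices or edges, are taken to be invariant under isomorphisms that preserve sides and marks.

A *scheme* consists of two disjoint finite label sets $\Omega_0,\Omega_1$ with probability weights $p$, a strictly positive kernel $W$ on $\Omega_0\times\Omega_1\times\{-1,0,1\}$, and a real function $z$ on $\Omega_0\cup\Omega_1$. Its *ratio* is $\max W/\min W$. Give each vertex $u$ of $T$ a label $\omega_u$ from the set for its side, with joint probability proportional to
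$$\prod_up(\omega_u)\prod_eW(\omega_{e^0},\omega_{e^1},\lambda_e).\tag{4.2}$$
Write $E_T$ for the corresponding expectation and $z_u=z(\omega_u)$.

The *product* of schemes takes product label spaces, multiplies the kernels and adds the functions $z$. Its components are independent under (4.2). Hence joint cumulants of the $z_u$ add, and the ratio is at most the product of the ratios.

**Lemma 4.** *Let $K\ge1$ and $R>1$. For any function $g(T,e)$ on marked trees with at most $K$ edges, some scheme of ratio at most $R$ satisfies $E_T(z_{e^0}-z_{e^1})=g(T,e)$ for all these $(T,e)$.*

**Proof** On each tree there is a unique $F(T,\cdot)$ with zero sum and $F(T,e^0)-F(T,e^1)=g(T,e)$. By uniqueness it is invariant. It suffices to arrange $E_Tz_u=F(T,u)$.

Let $J$ be the number of isomorphism classes of pairs $(T,u)$. Let $\mathcal V\subset\mathbb R^J$ be the span of the functions $(T,u)\mapsto E_Tz_u$ over schemes of ratio at most $R^{1/J}$. If $\mathcal V=\mathbb R^J$, a product of $J$ schemes with rescaled functions $z$ proves the lemma.

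Fix $(T_0,u_0)$. As labels, use the vertices of $T_0$ and one blank label on each side. Give the blanks weight proportional to 1, and a vertex $w$ weight proportional to $p_w$. Put $W(e^0,e^1,\lambda_e)=1+t_e$ for each edge $e$ of $T_0$, and $W=1$ otherwise. Let $z$ be the indicator of the label $u_0$.

Then $E_Tz_u=A/Z$, where $A$ and $Z$ are polynomials in $(p,t)$ and $Z(0)=1$. For small positive $(p,t)$ this function of $(T,u)$ lies in $\mathcal V$. By analyticity, so do its Taylor coefficients at zero.

Consider the coefficient of $\prod_wp_w\prod_et_e$ in $A\sum_{k\ge0}(1-Z)^k$. Every monomial of $A$ or of $1-Z$ contains some $p_w$. If it contains $t_e$, it also contains $p_{e^0}$ and $p_{e^1}$. A term with $k\ge1$ would therefore split the vertices of $T_0$ into nonempty sets with no edges between them, which is impossible.

Only $k=0$ contributes, so the coefficient counts the embeddings of $(T_0,u_0)$ into $(T,u)$ that preserve sides and marks. This count is positive when the two are isomorphic. It is zero for every other $(T,u)$ with no more edges than $T_0$. These functions form a triangular basis of $\mathbb R^J$. $\square$

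Call a scheme *symmetric* if $(z_u)_u$ and $(-z_u)_u$ have the same law under (4.2) for every $T$. Its *defect* is
$$\Gamma(T;e,e')=E_T(z_{e^0}z_{e'^0}-z_{e^1}z_{e'^1}),$$
defined for unordered pairs of distinct edges in trees with two or three edges. Let $\mathcal E$ be the finite-dimensional space of all invariant functions of $(T;e,e')$.

**Lemma 5.** *There is an absolute constant $R_0$ such that every element of $\mathcal E$ is the defect of a symmetric scheme of ratio at most $R_0$.*

**Proof** Defects add under products, and multiplying $z$ by $t$ multiplies the defect by $t^2$. We first show that defects are dense in $\mathcal E$.

Given $\Gamma\in\mathcal E$, solve $g(T,e)+g(T,e')=\Gamma(T;e,e')$. For two edges take $g=\Gamma/2$. For three edges $e,e',e''$ take
$$g(T,e)=\tfrac12\{\Gamma(T;e,e')+\Gamma(T;e,e'')-\Gamma(T;e',e'')\}.$$
Choose a scheme for this $g$ by Lemma 4.

Append an independent uniform sign $\varsigma$ to each label. Multiply the kernel by $1+\gamma\varsigma_{e^0}\varsigma_{e^1}$, where $0<\gamma<1$, and replace $z$ by $\tau^{-1/2}\varsigma(1+\tau z)$, where $\tau>0$. The new scheme is symmetric, because all signs can be reversed together.

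Under (4.2) the signs are independent of the original labels. As $\gamma\uparrow1$, all signs on $T$ agree with probability tending to one. The defect then tends to
$$\tau^{-1}E_T\{(1+\tau z_{e^0})(1+\tau z_{e'^0})-(1+\tau z_{e^1})(1+\tau z_{e'^1})\}=g(T,e)+g(T,e')+O(\tau).$$
Letting $\tau\downarrow0$ proves density.

Now choose finitely many symmetric schemes whose defects are close to the vectors of an orthonormal basis of $\mathcal E$ and to their negatives. If they are close enough, no nonzero linear functional is nonpositive on all of them. Their nonnegative combinations therefore fill $\mathcal E$. Each combination is realized by the product of these fixed schemes with rescaled functions $z$, and rescaling does not change the kernel. $\square$

Define $U_e^0=z_{e^0}$ and $U_e^1=\lambda_e+z_{e^1}$.

**Lemma 6.** *For each $K\ge3$ there is a scheme of ratio at most $2R_0$ such that:*

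*(i) $E_TU_e^0=E_TU_e^1$ for every edge of every tree with at most $K$ edges;*

*(ii) $E_T\prod_{e\in\mathcal S}U_e^0=E_T\prod_{e\in\mathcal S}U_e^1$ for every set $\mathcal S$ of edges of every tree with at most three edges.*

*Property (i) alone can be achieved with ratio at most any given $R>1$.*

**Proof** Lemma 4 with $g(T,e)=\lambda_e$ gives the last assertion. Take such a scheme with ratio at most $2^{1/9}$, and form the product of nine copies. Multiply $z$ by $1/6$ in eight copies and by $-1/3$ in the ninth. These multipliers sum to one and their cubes sum to zero. Thus (i) still holds, and all third joint cumulants vanish.

The difference between the covariances of $(U_e^0,U_{e'}^0)$ and of $(U_e^1,U_{e'}^1)$ is an element of $\mathcal E$. Multiply by a symmetric scheme with the opposite defect, using Lemma 5. This changes neither first nor third cumulants. On trees with at most three edges, all joint cumulants over distinct edges now agree, which gives (ii). $\square$

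**Proof of Theorem 3.1** Fix $b'$ and put $\rho=\rho_{b'}$ and $M_i=M(x_i)$. By (d), $ET(b,b')$ is the integral of $(M_1-M_4)(M_2-M_3)$ against
$$h^{-3}1\{x_1\sim_bx_2\sim_{b'}x_3\sim_bx_4\}\prod_{i=1}^4\pi(x_i)f(x_i)\,dx_i\quad\text{on }D^4.$$
Let $\|\cdot\|$ denote the $L^2$ norm for this measure. Integrating out an end point of the chain gives a factor between $ch$ and $Ch$. By Lemma 1, the difference of $M$ across a $b_*$-link has norm at most $Ch^s$, and across a $b'$-link it has norm of order $\rho$.

For $T(b_*,b')$, write $M_1-M_4=(M_2-M_3)+(M_1-M_2)+(M_3-M_4)$. Cauchy–Schwarz gives
$$ET(b_*,b')\ge c\rho^2-Ch^s\rho.$$
For $T(b',b_*)$ we have $\|M_2-M_3\|\le Ch^s$ and $\|M_1-M_4\|\le C(\rho+h^s)$, so
$$|ET(b',b_*)|\le Ch^s(\rho+h^s).$$
Consequently,
$$ES(b_*,b')\ge c\rho^2-Ch^{2s}\ge c\,\ell(b',\beta)^2-Ch^{2s}.$$
The standard deviation of $S(b_*,b')$ is at most $Ch^{2s}$ by Lemma 2. Chebyshev's inequality verifies the hypothesis of Lemma 3, and (2.1) with $r=4$ gives the rate. $\square$

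**Proof of Theorem 3.2** (i) Put $\varepsilon_0=1/(2R_0)$. Fix an integer $K>(4s+3)/(1-4s)$ and take the scheme of Lemma 6. In this proof $h=c_1n^{-4/(4s+3)}$, where $c_1$ is a small constant chosen at the end. The constants $C$ do not depend on $c_1$. Note that $nh\to0$ and $n(nh)^K\to0$.

*The priors.* Let $\theta$ be the largest multiple of $h$ for which
$$a:=\theta(1+\max|z|)/4\le h^s/10.$$
Then $\theta\asymp h^s$. Put $\beta_0=(1,0,\dots,0)^\top$, $\beta_1=(\cos\theta,\sin\theta,0,\dots,0)^\top$ and
$$k_j(x)=\lfloor\beta_j^\top x/h\rfloor,\qquad\lambda(x)=\lfloor\beta_1^\top x/\theta\rfloor-\lfloor\beta_0^\top x/\theta\rfloor.$$
Since $\|\beta_1-\beta_0\|\le\theta$, we have $\lambda(x)\in\{-1,0,1\}$ on $\mathbb B$.

Draw independent labels $\omega_{j,k}\in\Omega_j$ with weights $p$, for $j=0,1$ and integers $k$. Under hypothesis $j$ the index is $\beta_j$, and
$$m_j(t)=\frac12+\frac\theta4\big\{\lfloor t/\theta\rfloor+z(\omega_{j,\lfloor t/h\rfloor})\big\},\qquad\pi(x)=\frac{W\{\omega_{0,k_0(x)},\omega_{1,k_1(x)},\lambda(x)\}}{\max W}.$$
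The propensity has the same prior under both hypotheses and lies in $[\varepsilon_0,1]$. Given $X$ and the labels, $Y\in\{y_0,y_1\}$ has mean $m_j(\beta_j^\top X)$ and is independent of $\delta$.

*The conditions hold.* The link $m_j$ is constant on each interval $[kh,(k+1)h)$ and is within $a$ of $1/2+t/4$. For large $n$ it takes values in $[1/5,4/5]$, and it satisfies (c) because $192^{-1/2}-a\ge1/20$.

For $y\ge h$, the square root of the integral in (b) is at most
$$\tfrac y4(2-y)^{1/2}+2\sqrt2\,a\le y^s.$$
For $y<h$, the increment is at most $2a$ in absolute value and vanishes outside a set of measure $3y/h$. The square root is then at most $2a(3y/h)^{1/2}\le y^s$.

*The clusters.* Regard observation $i$ as an edge with mark $\lambda(X_i)$, joining the vertices $(0,k_0(X_i))$ and $(1,k_1(X_i))$. Call the connected components of this multigraph *clusters*. Each vertex is hit by an observation with probability at most $Ch$. Hence, for $k\le K+1$, the expected number of clusters with at least $k$ edges is at most $Cn^kh^{k-1}$. In particular, all clusters have at most $K$ edges with probability tending to one.

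The last edge of a cycle must join two prescribed vertices, which has probability at most $Ch^2/\theta$. The expected number of cycles of length at most $K$, including double edges, is therefore at most
$$\sum_{k=2}^Kn^k(Ch)^{k-2}\,Ch^2/\theta\le Cn^2h^2/\theta.$$

*The responses in one cluster.* The variables $(X_i,\delta_i)_{i\le n}$ have the same law under both mixtures. Given these variables, different clusters have independent responses, since they involve disjoint labels. Moreover,
$$m_j(\beta_j^\top X_i)=u_i+\frac\theta4U_i^j,\qquad u_i=\frac12+\frac\theta4\lfloor\beta_0^\top X_i/\theta\rfloor,$$
where $U_i^j$ is the variable $U_e^j$ for the edge of observation $i$.

The probability of each value of $Y_i$ is affine in its mean. Expand the conditional probability of a vector of observed responses in one cluster, expanding also the factors $1-\pi(X_i)$ of the missing cases. The result is a linear combination, with coefficients not depending on $j$, of the prior expectations
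$$E\Big\{\prod_{i\in\mathcal S}\pi(X_i)\prod_{i\in\mathcal S'}U_i^j\Big\},\qquad\mathcal S'\subset\mathcal S.\tag{4.3}$$
If the cluster is a tree, then $\mathcal S$ is a forest and (4.3) factors over its components $T$. Each factor is $E_T\prod_{i\in\mathcal S'\cap T}U_i^j$ times a number not depending on $j$.

In the expansion, the terms with $|\mathcal S'|=k$ add up to $(\theta/4)^k$ times a bounded combination of conditional moments of the $U_i^j$. Lemma 6 now gives three cases for a cluster with at most $K$ edges.

- For a tree with at most three edges, the two conditional laws coincide.
- For any other tree, the terms with $|\mathcal S'|\le1$ coincide, so the probabilities differ by at most $C\theta^2$.
- For a cluster containing a cycle, the terms with $\mathcal S'=\emptyset$ coincide, so they differ by at most $C\theta$.

All these conditional probabilities are bounded below by a positive constant. The squared Hellinger distances in the three cases are thus $0$, $O(\theta^4)$ and $O(\theta^2)$.

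*Conclusion.* Squared Hellinger distance is subadditive over independent clusters. By Jensen's inequality, the total variation distance between the two mixtures satisfies
$$\mathrm{TV}\le o(1)+C\{n^4h^3\theta^4+n^2h^2\theta\}^{1/2}\le o(1)+Cc_1^{(4s+3)/2}.$$
Choose $c_1$ so that this is at most $1/2$ for large $n$. By the triangle inequality, the two Bayes risks of any estimator sum to at least $(1-\mathrm{TV})\sin\theta$. Since $\theta\asymp n^{-4s/(4s+3)}$, part (i) follows.

(ii) Use the last assertion of Lemma 6 with $R=1/\varepsilon$, together with $h=c_1n^{-2/(4s+1)}$ and the same $K$. Clusters with one edge still have identical laws, and the other trees contribute $O(\theta^4)$ each. The argument is unchanged, except that $n^4h^3\theta^4$ becomes $n^2h\theta^4\le Cc_1^{4s+1}$. $\square$

**Proof of Theorem 3.3** (i) Let $\Lambda_b$ be the minimum of $\int_D\pi(M-q)^2$ over functions $q$ that are constant on $b$-cells. The pilot $\hat q$ is such a function. With $u=M-\hat q$, cellwise least squares gives
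$$\int_D\pi u^2=\Lambda_b+\int_D\frac{\{P_b(\pi u)\}^2}{P_b\pi}.$$
The mean of $Q(b,b')$ given the first half of the group is $\int_D\pi M^2-\int_D\pi u^2+\|P_b(\pi u)\|_D^2$. It therefore equals
$$\int_D\pi M^2-\Lambda_b-\Delta,\qquad\Delta=\int_D\{P_b(\pi u)\}^2\Big(\frac1{P_b\pi}-1\Big).\tag{4.4}$$
Since $\{P_b(\pi u)\}^2\le P_b\pi\cdot P_b(\pi u^2)$, we have $0\le\Delta\le(1-\varepsilon)\|u\|_D^2$. The conditional variance of $Q(b,b')$ is at most $C/N+Ch^{4s}\le Ch^{4s}$, by Lemma 2 and $s<1/4$.

Take $b=b_*$ and $\ell(b',\beta)\ge2h^s$, and write $\rho=\rho_{b'}$. The function $H$ is the kernel of $P_bP_{b'}$ and integrates to one in each argument. By Lemma 1(i), $H\le Ch^{-s}$.

Let $q=E\hat A_1/E\hat A_0$. This is an average of $M$ with weights proportional to $H(x,\cdot)\pi$, and $E\hat A_0\ge\varepsilon\ge3/4$. Hence
$$|\hat q-q|\le C(|\hat A_1-E\hat A_1|+|\hat A_0-E\hat A_0|),\qquad E\|\hat q-q\|_D^2\le\frac{C}{Nh^s}\le Ch^{2s}.$$
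By Jensen's inequality,
$$\begin{aligned}\varepsilon\|M-q\|_D^2&\le\iint H(x,x')\{M(x)-M(x')\}^2dx\,dx'\\&=\rho_b^2+\rho^2+\|P_bM-P_{b'}M\|_D^2\le2(\rho_b+\rho)^2.\end{aligned}$$
With probability at least $7/8$, therefore, $\|u\|_D\le(2/\varepsilon)^{1/2}\rho+Ch^s$.

Also $\Lambda_{b'}\ge\varepsilon\rho^2$ and $\Lambda_{b_*}\le Ch^{2s}$. Apply (4.4) to both orders of the pair, using only $\Delta\ge0$ for $Q(b',b_*)$. On the event just described, the conditional mean of $S(b_*,b')$ is at least
$$\Big\{\varepsilon-\frac{2(1-\varepsilon)}\varepsilon\Big\}\rho^2-Ch^s\rho-Ch^{2s}.$$
The expression in braces is at least $1/12$ when $\varepsilon\ge3/4$. Lemma 1(iii), Chebyshev's inequality and Lemma 3 complete the proof of (i).

(ii) Put $\chi=1+\sigma^2v''/2\ne0$. Since $v$ is quadratic, $E\{v(Y)|X\}=\chi\,v\{M(X)\}$. Also
$$E\{(Y_1-Y_2)^2|X_1,X_2\}=\sigma^2\{v(M_1)+v(M_2)\}+(M_1-M_2)^2.$$
By Lemma 1, it follows that
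$$EU_b=\sigma^2\nu_b+\xi_b,\qquad EU_b'=\chi\nu_b,\qquad\text{with }\nu_b\asymp1,\ \ \xi_b\asymp\rho_b^2.$$
Both statistics have standard deviation at most $Ch^{2s}$, by (f) and Lemma 2. With probability at least $3/4$, for both $b=b_*$ and $b=b'$,
$$|U_b/U'_b|=|\chi|^{-1}(\sigma^2+\xi_b/\nu_b)+O(h^{2s}).$$
On this event $S(b_*,b')\ge c\,\ell(b',\beta)^2-Ch^{2s}$, and Lemma 3 applies. $\square$
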